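# A Finite Obstruction Theorem for the Restricted Inverse Optimal Value Problem on $k$ Shortest Paths in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the feasibility of the inverse shortest path problem and of the restricted inverse optimal value problem, when $k$ paths are prescribed in an arbitrary directed graph and the arc weights may be any positive numbers. For every fixed $k$ and every fixed requirement on the $k$ lengths, we prove that feasibility is characterized by finitely many forbidden intersection patterns. This holds both when ties are allowed and when the shortest paths must be unique. It follows that a linear time feasibility test exists in each case, although our proof does not compute the patterns. The main tool is a structure theorem: any $k$ shortest paths can be cut into a number of pieces depending only on $k$, each following one of two related orders of the nodes. We also show that some patterns have $2^{2^{\Omega(k)}}$ nodes, and that finiteness fails if zero weights are allowed.

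## 1. Introduction

Burton and Toint [7] introduced the inverse shortest path problem **(ISP)**, which asks for arc weights under which some prescribed paths are shortest. The restricted inverse optimal value problem prescribes their lengths as well. For one path on a tree, Zhang, Li and Guan [16] solved it in $O(n\log n)$ time under weighted bottleneck Hamming distance. Other norms were treated in [13, 17]. The algorithm of [16] rests on a feasibility criterion that needs no linear programming, and its authors ask what happens on richer graphs.

Their application, bandwidth pricing, suggests the general question. A provider quotes prices for several routes that cross each other in a network. When can the links be priced so that every quoted route is a cheapest one and costs what was quoted?

Let $G$ be a simple directed graph. For $i=1,\dots,k$, let $P_i$ be a path from $s_i$ to $t_i\ne s_i$. Let $\mathcal D\subseteq\mathbb R_{>0}^k$, and let $w_0$ be the original weight vector. The model is

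$$
\textbf{(RIOVSP}_k\textbf{)}\qquad
\begin{aligned}
\min_w\ \ &\|w-w_0\|\\
\text{s.t. }\ &w(P_i)\le w(Q)\quad\text{for all } i \text{ and all } s_i\text{-}t_i\text{ paths }Q\ne P_i,\\
&(w(P_1),\dots,w(P_k))\in\mathcal D,\\
&w(e)>0\quad\text{for all arcs }e.
\end{aligned}
$$

Taking $\mathcal D=\{D\}$ gives the restricted problem, and $\mathcal D=\mathbb R_{>0}^k$ gives **(ISP)** with positive weights. In the *strict version* the first constraint is strict, so each $P_i$ must be the unique shortest path. Unlike [16], we put no individual bounds on the arcs.

We study feasibility. Arcs outside the prescribed paths can be made very long. Hence only the *system* $S=(P_1,\dots,P_k)$ of node sequences matters, and we take $G$ to be its union $G(S)$. The nodes $s_i,t_i$ are *terminals* and all other nodes are *inner*.

A *restriction* of $S$ is obtained by deleting some inner nodes from all the sequences, so that the paths skip them. An *obstruction* is an infeasible system all of whose proper restrictions are feasible. Two systems are isomorphic if they differ by a renaming of nodes.

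**Theorem 1.** *Fix $k$, the set $\mathcal D$, and either version of* **(RIOVSP$_k$)**. *Up to isomorphism there are finitely many obstructions. Consequently there is a number $h$ such that a system is feasible if and only if all its restrictions with at most $h$ inner nodes are feasible.*

The closest earlier result is due to Bodwin [5]. He characterized systems of unique shortest paths, with no limit on the number of paths, by an infinite family of forbidden patterns derived from polyhedra. Broström and Holmberg [6] described certificates of infeasibility, called valid cycles, formed by two prescribed shortest path graphs. Cizma and Linial [9] proved a finiteness theorem of another kind, for the undirected graphs in which every consistent path system is realizable.

For the strict problem without prescribed lengths, finiteness is easy in undirected or acyclic graphs. There two unique shortest paths share at most one subpath, so only $O(k^2)$ nodes matter. In a general directed graph, two unique shortest paths can meet and separate arbitrarily often.

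Two directed shortest paths can be handled by reversing one of them, as Bérczi and Kobayashi [3] did for the disjoint shortest paths problem. Amiri [2] and Cao, Qi and Wang [8] recently solved that problem for every fixed $k$. The latter authors point out that the coordinate which orders two paths has no linear analogue for three. These works are the closest to our structure theorem, but we use no result from them.

Our proofs adapt three known devices: separation by a ball of random radius (see [14]), greedy packing along a tree decomposition [15], and the encoding of geometric grid classes by words [1].

Section 2 proves the structure theorem. Section 3 proves Theorem 1 and gives the feasibility test. Section 4 gives examples and lower bounds, and Section 5 concludes.

## 2. Decompose a system of shortest paths

In this section $S$ has node set $V$, and $w>0$ makes every $P_i$ shortest. Ties are allowed.

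**Definition 1.** A *layout* is a partition of $V$ into a sequence of *blocks*, each with its own linear order. It defines two linear orders on $V$. The order $<^+$ lists the blocks from first to last, and $<^-$ lists them from last to first. Both keep the order inside each block. The layout *has $\tau$ pieces* if the sequences $P_1,\dots,P_k$ can be cut into $\tau$ subpaths in total, each increasing in $<^+$ or in $<^-$.

**Theorem 2.** *Every system of $k$ shortest paths under positive weights has a layout with at most $\tau(k)$ pieces, where $\tau(k)=2^{2^{O(k^4)}}$.*

We first split $V$ recursively into sets that the paths enter only a few times. We then show that only a few disjoint sets of this kind can prevent a layout.

### 2.1 Small cuts

Let $\delta(u,v)$ be the distance from $u$ to $v$, and let $K$ exceed all finite distances. Put $\varphi_0:=0$ and $\varphi_i(v):=\min\{\delta(s_i,v),K\}$. Then

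$$\varphi_i(v)-\varphi_i(u)\le\delta(u,v),\quad\text{with equality if $u$ precedes $v$ on $P_i$.}\tag{1}$$

For two nodes $u,v$, write $\Delta_j:=\varphi_j(v)-\varphi_j(u)$. Define

$$d(u,v):=\max_{0\le j\le k}\Delta_j-\min_{0\le j\le k}\Delta_j,\qquad \lambda_i(v):=\sum_{j=0}^k\big(\varphi_i(v)-\varphi_j(v)\big).$$

The function $d$ is symmetric and satisfies the triangle inequality. For all $u,v$ we have

$$|\lambda_i(v)-\lambda_i(u)|\le k\,d(u,v).\tag{2}$$

If $u$ precedes $v$ on $P_i$, then $\Delta_i$ is the largest $\Delta_j$ by (1), and $\Delta_i>0=\Delta_0$. In that case

$$0<d(u,v)\le\lambda_i(v)-\lambda_i(u).\tag{3}$$

A *step* is an arc of some $P_i$. A *run* of $R\subseteq V$ is a maximal subpath of some $P_i$ with all its nodes in $R$. Steps and runs of different paths are counted separately. Let $\rho(R)$ be the number of runs of $R$, and put

$$\kappa:=k(4k+2),\qquad B:=\kappa^2+k.$$

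**Lemma 3.** *Let $U$ consist of at least $(4k+2)\kappa$ nodes of one path $P_i$. There is a set $Z\subseteq V$ with $|U\cap Z|\ge\kappa$ and $|U\setminus Z|\ge\kappa$ such that at most $\kappa$ steps have exactly one end in $Z$.*

*Proof.* List $U$ along $P_i$, and call $\kappa$ consecutive members a window. Choose a window over which the increase $r>0$ of $\lambda_i$ is smallest, and let $u$ be its first node. Put $Z_\theta:=\{v:d(u,v)\le\theta\}$. By (3), the window lies in $Z_r$.

By (2), the values of $\lambda_i$ on $Z_{2r}$ lie in an interval of length $4kr$. Such an interval cannot contain the values of $4k+1$ disjoint windows. Hence $|U\cap Z_{2r}|<(4k+1)\kappa$, and every $Z_\theta$ with $r\le\theta\le2r$ splits $U$ as required.

Choose $\theta$ uniformly from $[r,2r]$. Suppose $P_j$ meets $Z_{2r}$, first at $x$ and last at $y$. Outside the subpath from $x$ to $y$, at most two steps of $P_j$ are cut. A step $(v,v')$ inside this subpath is cut with probability at most $d(v,v')/r$. By (3) and (2), these probabilities sum to at most

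$$\frac{\lambda_j(y)-\lambda_j(x)}r\le\frac{k\,d(x,y)}r\le4k.$$

So the expected number of cut steps is at most $k(4k+2)=\kappa$, and some $\theta$ works. ∎

**Lemma 4.** *If $|R|\ge2$ and $\rho(R)\le B$, then $R$ can be split into two nonempty sets, each with at most $B$ runs.*

*Proof.* **Case (i):** $\rho(R)\le\kappa^2$. Split off one node. It has at most $k$ runs, and the rest has at most $\kappa^2+k$.

**Case (ii):** $\rho(R)>\kappa^2$. Some path carries more than $(4k+2)\kappa$ runs of $R$. Apply Lemma 3 to the set $U$ of their first nodes. Then

$$\rho(R\cap Z)+\rho(R\setminus Z)\le\rho(R)+\kappa.$$

Each term on the left is at least $\kappa$, because the members of $U$ lie in different runs. Hence each term is at most $\rho(R)$. ∎

Start from $V$, which has $k$ runs, and apply Lemma 4 until only singletons remain. We obtain a binary tree $\mathcal L$ of subsets of $V$, each with at most $B$ runs.

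### 2.2 Balanced sets

**Definition 2.** Give each run of $R$ a sign. The *signed graph* on $R$ has one arc for each step $(u,v)$ of each run. For a $+$ run the arc is $u\to v$, with length $w(u,v)$. For a $-$ run it is $v\to u$, with length $-w(u,v)$. We call $R$ *balanced* if, for some choice of signs, every closed directed walk in the signed graph has length zero.

Sets with at most one node are balanced. The next lemma is the main step.

**Lemma 5.** *Let $b\ge2$. A family of pairwise disjoint unbalanced sets, each with at most $b$ runs, has fewer than*

$$N(k,b):=(b+1)^k\,(2b^{\,b+2})^{2^b}$$

*members.*

*Proof.* Suppose not.

**(1) Choose the signs.** Keep a fraction at least $(b+1)^{-k}$ of the sets, so that all have the same number of runs on each path. Say that the $j$-th run of a set on $P_i$ occupies the *slot* $p=(i,j)$, and write $\varphi_p:=\varphi_i$. There are at most $b$ slots.

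The runs in one slot are disjoint subpaths of one path, so each slot orders the sets. Every sequence of $M$ distinct numbers has a monotone subsequence of length at least $\sqrt M$ [11]. Applying this once for each slot, we obtain sets $R_1,\dots,R_m$ with $m\ge2b^{\,b+2}$, which every slot orders either increasingly or decreasingly. Give a slot and its runs the sign $+$ in the first case and $-$ in the second.

Under these signs each $R_a$ has a closed walk of nonzero length. Reversing the numbering of the sets flips all signs, which reverses every walk and negates its length. So we may assume that at least $b^{\,b+2}$ of the sets have a closed walk of positive length.

**(2) Pass to a cycle of slots.** Let $R_a[p]$ be the run of $R_a$ in slot $p$. For $+$ slots $p,q$ define

$$\Gamma_a(p,q):=\max\{\varphi_q(y)-\varphi_p(x)-\delta(x,y):\ x\in R_a[p],\ y\in R_a[q]\},$$

which may be $-\infty$.

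Take a positive closed walk in $R_a$. It uses at least one arc from a $+$ run. List these arcs cyclically as $(u_j,v_j)$, with slots $p_j$. From $v_j$ to $u_{j+1}$ the walk uses only reversed steps, so this part has length at most $-\delta(u_{j+1},v_j)$. By (1),

$$0<\sum_j\big(\varphi_{p_j}(v_j)-\varphi_{p_{j+1}}(u_{j+1})-\delta(u_{j+1},v_j)\big)\le\sum_j\Gamma_a(p_{j+1},p_j).$$

A closed walk on the slots decomposes into simple cycles, possibly loops. Hence there are distinct $+$ slots $q_1,\dots,q_r$, indexed modulo $r\le b$, with

$$\sum_{j=1}^r\Gamma_a(q_{j-1},q_j)>0.\tag{4}$$

There are at most $b^{\,b+1}$ such sequences of slots, so one of them satisfies (4) for at least $b$ sets. Keep $r$ of these sets in their order, and rename them $R_1,\dots,R_r$.

**(3) Go once around the cycle.** Fix $j$. For $a=1,\dots,r$, let $x_a,y_a$ attain $\Gamma_a(q_{j+a-1},q_{j+a})$. The nodes $y_a$ and $x_{a+1}$ lie in the same $+$ slot $q_{j+a}$, so $y_a$ precedes $x_{a+1}$ on its path. The nodes $x_1$ and $y_r$ both lie in slot $q_j$. By (1) and the triangle inequality,

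$$\varphi_{q_j}(y_r)-\varphi_{q_j}(x_1)\le\sum_{a=1}^r\delta(x_a,y_a)+\sum_{a=1}^{r-1}\big(\varphi_{q_{j+a}}(x_{a+1})-\varphi_{q_{j+a}}(y_a)\big).$$

Rearranged, this says that

$$\sum_{a=1}^r\Gamma_a(q_{j+a-1},q_{j+a})\le0.$$

Summing over $j=1,\dots,r$ contradicts the sum of (4) over $a=1,\dots,r$. ∎

**Lemma 6.** *The set $V$ can be partitioned into balanced sets with at most $\tau(k):=(6N(k,2B)+1)B$ runs in total.*

*Proof.* Start with $Y=\emptyset$. While $V\setminus Y$ is unbalanced, choose a minimal $L\in\mathcal L$ for which $L\setminus Y$ is unbalanced, and replace $Y$ by $Y\cup L$. Let $L_1,\dots,L_m$ be the chosen sets, and let $R_1,\dots,R_m$ be the corresponding sets $L\setminus Y$. The $R_j$ are disjoint and unbalanced.

An earlier chosen set that meets $L_j$ is properly contained in $L_j$, since $R_j\neq\emptyset$. So $R_j$ arises from $L_j$ by removing the maximal chosen sets properly inside it, say $a_j$ of them. Let $a_0$ be the number of maximal chosen sets. Then $a_0+a_1+\dots+a_m=m$.

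Removing a subset with at most $B$ runs creates at most $B$ additional runs. Thus $\rho(R_j)\le(1+a_j)B$. At least $m/2$ of the indices $j\ge1$ have $a_j\le1$, so Lemma 5 gives $m<2N(k,2B)$.

Split each $R_j$ according to the two children of $L_j$ in $\mathcal L$. Both parts are balanced by the minimality of $L_j$, and together they have at most $(2+a_j)B$ runs. The final set $V\setminus Y$ is balanced and has at most $(1+a_0)B$ runs. The total is at most $(3m+1)B$. ∎

*Proof of Theorem 2.* Take one set of the partition in Lemma 6, with signs showing that it is balanced. As blocks, use the strong components of its signed graph in a topological order. A $+$ run visits these blocks in nondecreasing order, and a $-$ run in nonincreasing order.

In each block fix a node $z$, and let $\psi(v)$ be the length of a walk from $z$ to $v$ in the signed graph. This is well defined because closed walks have length zero. Every step $(u,v)$ inside the block satisfies $\psi(v)-\psi(u)=w(u,v)>0$, whichever sign it has. Order the block by $\psi$, breaking ties arbitrarily.

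Now every $+$ run is increasing in $<^+$, and every $-$ run is increasing in $<^-$. Concatenate the block sequences of all sets in the partition, and use their runs as the pieces. Since $B=O(k^4)$, the bound on $\tau(k)$ follows. ∎

## 3. Solve the feasibility problem of (RIOVSP$_k$)

Fix $k$, $\mathcal D$ and the version of the problem.

**Lemma 7.** *Every restriction $S'$ of a feasible system $S$ is feasible.*

*Proof.* Take feasible weights for $S$, and give each arc $(u,v)$ of $G(S')$ the weight $\delta(u,v)>0$. This is the length of a subpath of some $P_i$ from $u$ to $v$ whose interior was deleted. The prescribed paths keep their lengths.

Every path of $G(S')$ expands to a walk of $G(S)$ of the same length, so the prescribed paths stay shortest. In the strict version, a shortest $s_i$-$t_i$ path of $G(S')$ must expand to $P_i$. It is therefore the restriction of $P_i$. ∎

A quasi-order is a *well-quasi-order* if every infinite sequence has an earlier term that is below a later one. Higman's lemma [12] states that the finite words over a well-quasi-order are again well-quasi-ordered. Here one word is below another if it is letterwise below a subsequence of the other.

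**Theorem 8.** *Fix $\tau$. In every infinite sequence of systems of $k$ paths that have layouts with at most $\tau$ pieces, some system is isomorphic to a restriction of a later one. In particular, the feasible systems are well-quasi-ordered by restriction.*

*Proof.* Name a piece $(i,j,\sigma)$ if it is the $j$-th piece of $P_i$ and is increasing in $<^\sigma$, choosing one sign if both apply. Label each node by the names of the pieces containing it, and by the list of the terminals $s_i,t_i$ that it equals. There are finitely many labels, and we order them by equality.

A block is now a word of labels, and a layout is a word of such words. Apply Higman's lemma twice. We obtain a system $S$, a later system $S'$, and an injection $f$ from the nodes of $S$ to those of $S'$. It preserves labels, sends distinct blocks into distinct blocks in the same order, and preserves the order inside each block. So it preserves $<^+$ and $<^-$.

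The label of a node determines the paths on which it lies. The order of two nodes on $P_i$ is determined by their labels if they lie in different pieces, and by $<^\sigma$ if both lie in the piece $(i,j,\sigma)$. Terminals are sent to the corresponding terminals. Hence $f$ is an isomorphism from $S$ onto a restriction of $S'$. The last assertion follows from Theorem 2. ∎

*Proof of Theorem 1.* An obstruction without inner nodes has at most $2k$ nodes, so there are finitely many of these.

Let $S$ be an obstruction with an inner node $v$. Deleting $v$ gives a feasible system, which has a layout with at most $\tau(k)$ pieces. Add $\{v\}$ as a new block, and make $v$ a piece of its own on every path containing it. This gives a layout of $S$ with at most $\tau(k)+2k$ pieces.

If there were infinitely many nonisomorphic obstructions, Theorem 8 would make one of them a proper restriction of another. This contradicts the definition of an obstruction.

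Let $h$ bound the number of inner nodes of an obstruction. Every infeasible system has a minimal infeasible restriction, which is an obstruction. Together with Lemma 7, this gives the criterion. ∎

To obtain an algorithm, list the nodes of a feasible system in the order $<^+$. A gap in this list is crossed at most once by a piece increasing in $<^+$, and at most three times by a piece increasing in $<^-$. Fewer than $\tau(k)$ steps join different pieces. So the undirected graph underlying $G(S)$ has cutwidth, and hence treewidth, at most $4\tau(k)$.

---

**Algorithm 1.** Feasibility of **(RIOVSP$_k$)** for fixed $k$ and $\mathcal D$

**Require:** A system $S$ on the nodes $1,\dots,n$.

**Ensure:** Whether $S$ is feasible.

1. **If** $G(S)$ has treewidth greater than $4\tau(k)$, **return** "infeasible".
2. **For** each obstruction $O$: **if** $O$ is isomorphic to a restriction of $S$, **return** "infeasible".
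3. **Return** "feasible".

---

**Theorem 9.** *For fixed $k$, $\mathcal D$ and either version, Algorithm 1, with the finite list of obstructions built in, decides feasibility in $O(n)$ time.*

*Proof.* Correctness follows from Theorem 1 and the treewidth bound.

For a fixed width, Bodlaender's algorithm [4] finds a tree decomposition of at most that width, or reports that none exists, in linear time. Given such a decomposition, any fixed monadic second-order sentence about a labelled directed graph can be evaluated in linear time [10].

Label the terminals, and label each arc by the paths containing it. Then "$u$ precedes $v$ on $P_i$" is reachability along arcs labelled $i$, which is expressible in this logic. So each test in Line 2 is a fixed sentence. ∎

The threshold search of [16] now applies to unreliable observations. Suppose each inner node has a cost, and we wish to restore feasibility by discarding inner nodes whose largest cost is as small as possible. By Lemma 7, we may discard all inner nodes with cost up to a threshold. For fixed $k$ and $\mathcal D$, sorting and binary search find the best threshold, if there is one, in $O(n\log n)$ time.

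## 4. Examples and lower bounds

### 4.1 Two examples

**Example 1.** Consider the four paths

$$(a,b,a',b'),\qquad(c,d,c',d'),\qquad(c',b',c,b),\qquad(a',d',a,d).$$

They are shortest under unit weights. The blocks $(a,c,b,d)$ and $(a',c',b',d')$ give a layout with four pieces. The paths

$$(a,d,c',b'),\qquad(c,b,a',d'),\qquad(c',d',a,b),\qquad(a',b',c,d)$$

have the same ends and use the same twelve arcs in total. Hence the strict version is infeasible.

**Example 2.** Theorem 1 fails if $w>0$ is relaxed to $w\ge0$, already for $k=2$ and $\mathcal D=\{(1,1)\}$ with ties allowed. For $\ell\ge2$, take

$$P_1=(v_0,v_1,\dots,v_{2\ell+3}),\qquad P_2=(v_{2\ell},v_{2\ell+3},\,v_{2\ell-2},v_{2\ell+1},\,\dots,\,v_0,v_3).$$

If both are shortest, then $\varphi_1-\varphi_2$ is nondecreasing along $P_1$ and nonincreasing along $P_2$. The arcs $(v_{2j},v_{2j+3})$ force it to be constant. Thus $w(P_2)=\varphi_1(v_3)-\varphi_1(v_{2\ell})\le0$, and the system is infeasible.

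Suppose a restriction omits both $v_{2j}$ and $v_{2j+3}$ for some $1\le j<\ell$. Then exactly one arc in each direction joins the nodes of index at most $2j+1$ to the other nodes. Weight $1$ on these two arcs and weight $0$ elsewhere is feasible. So every infeasible restriction has at least $\ell-1$ inner nodes.

### 4.2 Large obstructions

We return to positive weights.

**Theorem 10.** *The following statements hold in both versions.*

1. *For $\mathcal D=\mathbb R_{>0}^k$ and all large $k$, some obstruction has $2^{2^{\Omega(k)}}$ nodes, even if the paths have only three distinct origins.*
2. *For some fixed $k$, the size of the obstructions for $\mathcal D=\{D\}$ is unbounded as $D$ varies.*

*Proof.* We use three roots $r_1,r_2,r_3$. Every other node has a parent in each of three trees $T_1,T_2,T_3$, where $T_j$ is directed away from $r_j$. The prescribed paths are the root-leaf paths of the three trees.

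**Placements.** A *placement* assigns numbers $\varphi_1,\varphi_2,\varphi_3$ to the non-root nodes, subject to one condition. Along each arc of $T_j$ between non-root nodes, $\varphi_j$ must increase at least as much as the other two functions. The placement is *strict* if this inequality is strict against every $\varphi_i$ whose tree does not contain the arc. Feasible weights give a placement, namely the distances from the roots.

Conversely, a strict placement gives weights for the strict version. Set $\varphi_i(r_j)=0$ for $i\ne j$, and make $\varphi_j(r_j)$ very negative. Let $w(e)$ be the largest of the three increases along $e$. A path from $r_j$ to $v$ then has length at least $\varphi_j(v)-\varphi_j(r_j)$, with equality exactly when it lies in $T_j$.

Every directed cycle has positive length, because it is not contained in $T_1$. So some node potential $p$ makes all the weights $w(u,v)+p(u)-p(v)$ positive, and this change preserves shortest paths.

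The placement conditions involve only

$$\alpha:=\varphi_1-\varphi_2,\qquad\beta:=\varphi_2-\varphi_3,\qquad\gamma:=\varphi_3-\varphi_1,$$

which are arbitrary numbers with sum zero. A *free* node has the three roots as its parents.

**Gadgets.** In (a) and (b), a gadget *imposes* a strict inequality in the following sense. Every placement satisfies its non-strict form. If the strict form holds, the new nodes can be placed strictly.

**(a) Comparison.** For $u\ne v$, add a node $z$ with parents $u,v,r_3$ in $T_1,T_2,T_3$. The strict conditions are

$$\alpha(u)<\alpha(z)<\alpha(v),\qquad\beta(z)>\beta(v),\qquad\gamma(z)<\gamma(u).$$

The last two hold when $\beta(z)$ is large, so this imposes $\alpha(u)<\alpha(v)$. Shifting the trees cyclically gives comparisons of $\beta$ and of $\gamma$.

**(b) Transfer.** Add free nodes $z,z'$ and the comparisons

$$\alpha(z)<\alpha(u),\quad\alpha(u')<\alpha(z'),\quad\beta(z)<\beta(z'),\quad\gamma(z)<\gamma(v'),\quad\gamma(v)<\gamma(z').$$

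The middle one is equivalent to $\alpha(z')-\alpha(z)<\gamma(z)-\gamma(z')$. The other four can be made nearly tight. So this imposes $\alpha(u')-\alpha(u)<\gamma(v')-\gamma(v)$.

**(c) Ladder of size $\ell\ge2$.** Add nodes $y_0,\dots,y_{2\ell}$. The parent of $y_a$ is $y_{a-2}$ in $T_1$ and $T_3$, and $y_{a+1}$ in $T_2$. Where that node does not exist, the parent is the root.

The strict conditions amount to

$$\gamma(y_a)=\gamma(y_{a-2}),\qquad\alpha(y_{a+1})-\alpha(y_a)>\max\{0,\ \gamma(y_a)-\gamma(y_{a+1})\}.$$

Call $g:=\gamma(y_1)-\gamma(y_0)$ the *gap* and $\alpha(y_{2\ell})-\alpha(y_0)$ the *span*. In every placement the span is at least $\ell g$. Any $g>0$ and any span greater than $\ell g$ can be attained strictly. For a placement coming from positive weights the span is positive, because the cycle $y_0\to y_2\to y_1\to y_0$ has length $\alpha(y_2)-\alpha(y_0)$.

We attach other gadgets only to $y_0,y_1,y_{2\ell}$. Each of the $\ell-2$ pairs $\{y_{2a},y_{2a+1}\}$, $1\le a\le\ell-2$, consists of inner nodes. Deleting one pair gives the same system with a ladder of size $\ell-1$.

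**Proof of 1.** Take free nodes $u_0,\dots,u_m$ and ladders of sizes $\ell_1,\dots,\ell_m$, with gaps $g_1,\dots,g_m$. For ladder $j$, impose

$$\alpha(u_0)<\alpha(y_0),\qquad\alpha(y_{2\ell_j})<\alpha(u_m),\qquad\alpha(u_j)-\alpha(u_{j-1})<g_j.$$

The trees have $O(m)$ leaves, whatever the sizes are. So there are $O(m)$ paths.

Put $X:=\alpha(u_m)-\alpha(u_0)$. Feasible weights give

$$0<X\le\sum_j g_j\le X\sum_j\frac1{\ell_j}.$$

Hence the system is infeasible in both versions if $\sum_j1/\ell_j<1$.

If $\sum_j1/\ell_j>1$, choose $0<g_j<1/\ell_j$ with $\sum_jg_j>1$, and put $\alpha(u_j)-\alpha(u_{j-1})=g_j/\sum_ig_i$. This extends to a strict placement, so the system is feasible in both versions.

Now use Sylvester's sequence $\ell_1=2$, $\ell_{j+1}=\ell_j^2-\ell_j+1$, with $m\ge3$. By induction,

$$\sum_{j<m}\frac1{\ell_j}=1-\frac1{\ell_m-1},\qquad\ell_m>2^{2^{m-2}}.$$

The system is infeasible, and it becomes feasible when any two pairs of the last ladder are deleted. By Lemma 7, every obstruction among its restrictions has at least $\ell_m-3$ nodes. Repeating a path raises the number of paths to any larger value, so we may take $m=\Omega(k)$.

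**Proof of 2.** Take free nodes $u_0,u_1,u_2$ and one ladder of size $\ell$. Impose

$$\alpha(u_0)<\alpha(y_0),\qquad\alpha(y_{2\ell})<\alpha(u_2),\qquad\alpha(u_1)-\alpha(u_0)<g.$$

Also prescribe the six one-arc paths from $r_1$ and $r_2$ to the nodes $u_i$. The number of paths of this system $S_\ell$ does not depend on $\ell$.

For $\ell\ge3$, the system $S_{\ell-1}$ has a strict placement with

$$\alpha(u_0)=0,\qquad\alpha(u_2)=1,\qquad\frac1\ell<\alpha(u_1)<\frac1{\ell-1}.$$

Let $D$ be the vector of path lengths under the resulting positive weights. The six added lengths determine the differences $\alpha(u_i)-\alpha(u_0)$.

Weights for $S_\ell$ with lengths $D$ would therefore give both $g>1/\ell$ and $\ell g\le1$. So $S_\ell$ is infeasible for $D$, while deleting any one pair makes it feasible. It contains an obstruction with at least $\ell-2$ nodes. ∎

Thus the number of paths in Theorem 1 cannot be replaced by the number of origins, and the dependence of $h$ on $\mathcal D$ cannot be removed.

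## 5. Conclusion and further research

For a fixed number of paths and a fixed requirement on their lengths, finitely many intersection patterns account for all infeasibility of **(RIOVSP$_k$)** with positive weights, on every directed graph. The reason is that $k$ shortest paths split into boundedly many pieces that follow just two orders.

Our use of Higman's lemma gives no upper bound on the size of an obstruction. An explicit bound would make Algorithm 1 constructive for rational $D$ and for unrestricted lengths. In the latter case, Theorem 10 shows that the bound must be at least doubly exponential in $k$. We also leave open whether $\tau(k)$ can be made polynomial, and whether layouts help to minimize $\|w-w_0\|$.
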